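# Tight bounds for the mean absolute deviation of independent sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variances of independent random variables add, but mean absolute deviations (MADs) do not. We derive tight inequalities that replace the addition rule. For independent, centered, integrable $X_1,\dots,X_n$ we prove
$$
\mathbb E\Big|\sum_i X_i\Big|\ \ge\ (2-\sqrt2)\,\mathbb E\Big(\sum_i X_i^2\Big)^{1/2},
$$
and show that $2-\sqrt2$ is optimal. This determines the best lower constant in the $L^1$ Marcinkiewicz–Zygmund inequality without symmetry. In terms of the individual MADs $d_i$, the MAD of the sum is at least $(\frac12\sum_i d_i^2)^{1/2}$, again with an optimal constant. When the summands share a common MAD, their sum dominates a rescaled binomial variable in convex order, so that the tight lower bound for any convex expectation is a one-dimensional minimum. For unequal MADs and convex Lipschitz functions, we give a normal approximation of the tight lower bound with an explicit error. We apply the results to inventory pooling and stop-loss reinsurance.

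*Keywords:* mean absolute deviation, Marcinkiewicz–Zygmund inequality, convex order, distribution-free analysis

## 1 Introduction

Bienaymé's identity expresses the dispersion of a sum through the dispersion of its terms. Let $X_1,\dots,X_n$ be independent with mean zero and let $S=X_1+\dots+X_n$. Then
$$
\mathbb E S^2=\mathbb E\sum_iX_i^2=\sum_i\mathbb E X_i^2. \tag{1}
$$
This identity carries Chebyshev's inequality from one variable to sums, and it underlies the square-root laws of risk pooling. It says nothing when variances are infinite.

Roos et al. (2020) use the mean absolute deviation (MAD) in place of the variance. They find tight tail bounds for a single variable over the set $\mathcal P_{(\mu,b,d)}$ of distributions on $[0,b]$ with mean $\mu$ and MAD $d$. For sums they point out that the MAD has no counterpart of (1), and they resort to the triangle inequality $\mathbb E|S|\le\sum_id_i$, where $d_i=\mathbb E|X_i|$.

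The upper side of this problem is understood. Without support information the triangle inequality cannot be improved, even under independence. With support information, the three-point distributions of Ben-Tal and Hochman (1972) are extremal. The lower side asks how much of the dispersion of independent risks can cancel. This question goes back to Marcinkiewicz and Zygmund (1938) in analysis and to Hornich (1941) in risk theory. Its difficulty is skewness. The distributions with a given mean and MAD have no least dispersed member, and each summand can be skewed differently. The sharp results that we know of assume symmetry, centering at medians, or identical distributions.

We remove these assumptions. The two equalities in (1) become
$$
(2-\sqrt2)\,\mathbb E\Big(\sum_iX_i^2\Big)^{1/2}\le\mathbb E|S|\le2\,\mathbb E\Big(\sum_iX_i^2\Big)^{1/2}
\qquad\text{and}\qquad
(\mathbb E|S|)^2\ge\frac12\sum_id_i^2 .
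$$
All three constants are optimal. The upper bound is classical, and the two lower bounds are, to our knowledge, new. They respond differently to skewness. The constant in the second is the one that Szarek (1976) found for symmetric variables. In the first, skewness lowers the constant from $1/\sqrt2$ to $2-\sqrt2$, and the extremal configuration is a pair of rare risks of opposite sign.

Decision problems involve convex functions other than the absolute value. The lower bound of Ben-Tal and Hochman (1972), used in robust optimization by Postek et al. (2018), requires a skewness parameter for every variable. If these parameters are unknown, one faces a nonconvex minimization in $n$ variables. For sums with a common MAD we show that the parameters can be taken equal, for all convex functions at once.

*Outline and contributions.* Section 2 proves the inequalities above, as well as the tight bound in terms of $\sum_id_i$ for each $n$, and compares them with earlier work. Section 3 treats general convex functions, exactly for a common MAD and through a normal approximation for unequal MADs and Lipschitz functions. Section 4 gives applications. Two calculations are deferred to the appendix.

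## 2 Bounds for the MAD of a sum

Throughout Sections 2 and 3, the $X_i$ are independent and integrable with mean zero. We discard summands that vanish almost surely, so that $d_i>0$. For a probability $p$ or $p_i$ we write $q=1-p$ and $q_i=1-p_i$.

For $0<p<1$, let
$$
Z_p=\begin{cases}\ \ 1/(2p)&\text{with probability }p,\\ -1/(2q)&\text{with probability }q.\end{cases}
$$
This variable has mean zero and MAD one, and every centered two-point variable has the form $dZ_p$. Variables $Z_{p_i}$ in a sum are always independent. We write $Y\le_{cx}Y'$ if $\mathbb E\varphi(Y)\le\mathbb E\varphi(Y')$ for every convex $\varphi:\mathbb R\to\mathbb R$.

We use two standard reductions. First, every centered distribution is a mixture of centered distributions with at most two atoms; see, e.g., Pinelis (2009). Second, let $\beta_i=\mathbb P(X_i\ge0)$. The conditional expectation of $X_i$ given $\mathbf 1\{X_i\ge0\}$ is distributed as $d_iZ_{\beta_i}$. Jensen's inequality therefore gives the Ben-Tal–Hochman bound
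$$
\sum_id_iZ_{\beta_i}\le_{cx}S. \tag{2}
$$

### 2.1 Tight lower and upper bounds

The main tool assigns to each summand a share $1/m_i$ of a fixed budget. The share depends on both the MAD and the skewness of the summand.

**Lemma 1.** *Let $X_i=d_iZ_{p_i}$ and suppose $\mathbb E|S|=1$. Then there are real numbers $m_i\ge1$ with*
$$
(m_id_i)^2=1+\pi p_iq_i(m_i-1)\qquad\text{and}\qquad\sum_i\frac1{m_i}\le2. \tag{3}
$$

*Proof.* Jensen's inequality gives $d_i\le\mathbb E|S|=1$. Hence $(md_i)^2-1-\pi p_iq_i(m-1)$ is nonpositive at $m=1$. It tends to infinity with $m$, so it has a root $m_i\ge1$.

Let $\chi_i$ be the characteristic function of $X_i$, and put
$$
F_i(m)=\frac2\pi\int_0^\infty\frac{1-|\chi_i(t)|^{2m}}{t^2}\,dt .
$$
This function is strictly increasing, since $0<|\chi_i|<1$ almost everywhere. Appendix A shows that
$$
F_i(m)\ge\frac{md_i}{\sqrt{1+\pi p_iq_i(m-1)}}\qquad(m\ge1). \tag{4}
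$$
In particular, $F_i(m_i)\ge1$.

Suppose that $c=\frac12\sum_i1/m_i$ exceeds one. The weights $w_i=1/(2cm_i)$ sum to one. Following Haagerup (1981), we apply the arithmetic-geometric mean inequality in the form $\prod_i|\chi_i|\le\sum_iw_i|\chi_i|^{1/w_i}$. This gives
$$
1=\mathbb E|S|=\frac2\pi\int_0^\infty\frac{1-\operatorname{Re}\prod_i\chi_i(t)}{t^2}\,dt\ \ge\ \sum_iw_iF_i(cm_i)>1,
$$
a contradiction. ∎

To spend this budget we need an additive majorant of the Euclidean norm. Let $\tau=1/\sqrt2$ and consider the Huber function
$$
H(x)=\begin{cases}x^2/(2\tau),&|x|\le\tau,\\ |x|-\tau/2,&|x|\ge\tau.\end{cases}
$$
We have $|x|\le\tau/2+H(x)$. The function $s\mapsto H(\sqrt s)$ is concave and vanishes at zero, so it is subadditive. Therefore
$$
\Big(\sum_ix_i^2\Big)^{1/2}\le\frac\tau2+\sum_iH(x_i). \tag{5}
$$
The next lemma, proved in Appendix B, bounds the contribution of each summand by its share.

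**Lemma 2.** *Let $m\ge1$, $d>0$ and $(md)^2=1+\pi pq(m-1)$. Then*
$$
\mathbb EH(dZ_p)\le\frac{1+\tau/2}{2m}.
$$

We now obtain the first main result.

**Theorem 1.** *For independent, centered, integrable $X_1,\dots,X_n$,*
$$
(2-\sqrt2)\,\mathbb E\Big(\sum_iX_i^2\Big)^{1/2}\le\mathbb E|S|\le2\,\mathbb E\Big(\sum_iX_i^2\Big)^{1/2}. \tag{6}
$$
*The constant $2-\sqrt2$ is optimal for each $n\ge2$. The constant $2$ is optimal among constants that do not depend on $n$.*

*Proof.* The expectations in (6) are affine in the distribution of each $X_i$. For the lower bound we may therefore assume that $X_i=d_iZ_{p_i}$, and rescale so that $\mathbb E|S|=1$. By (5) and Lemmas 1 and 2,
$$
\mathbb E\Big(\sum_iX_i^2\Big)^{1/2}\le\frac\tau2+\Big(1+\frac\tau2\Big)\sum_i\frac1{2m_i}\le1+\tau=\frac1{2-\sqrt2}.
$$

For optimality, let $B_1,B_2,\dots$ be independent Bernoulli variables with parameter $p$. Take
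$$
X_1=B_1-p,\qquad X_2=p-B_2, \tag{7}
$$
and let any other summands be zero. Then
$$
\mathbb E|S|=2pq,\qquad\mathbb E(X_1^2+X_2^2)^{1/2}=pq\big(\sqrt2+2\sqrt{p^2+q^2}\big).
$$
The ratio tends to $2/(2+\sqrt2)=2-\sqrt2$ as $p\downarrow0$.

The upper bound is the usual symmetrization argument. With independent copies $X_i'$ and independent random signs $\varepsilon_i$,
$$
\mathbb E|S|\le\mathbb E\Big|\sum_i\varepsilon_i(X_i-X_i')\Big|\le2\,\mathbb E\Big|\sum_i\varepsilon_iX_i\Big|\le2\,\mathbb E\Big(\sum_iX_i^2\Big)^{1/2}.
$$
For $X_i=B_i-p$, the ratio of the two expectations in (6) tends to $2n/(n+\sqrt n)$ as $p\downarrow0$. This approaches $2$ as $n$ grows. ∎

The same budget yields a bound that uses only the individual MADs.

**Theorem 2.** *For independent, centered, integrable $X_1,\dots,X_n$, let $M=\mathbb E|S|$ and $d_{\max}=\max_id_i$. Then*
$$
\sum_id_i^2\ \le\ \frac\pi2M^2+\Big(2-\frac\pi2\Big)Md_{\max}\ \le\ 2M^2. \tag{8}
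$$
*Both inequalities are equalities for the pair (7), for every $p$.*

*Proof.* The second inequality follows from $d_{\max}\le M$. For the first, the reduction (2) preserves each $d_i$ and does not increase $M$. We may thus assume $X_i=d_iZ_{p_i}$ and $M=1$. Equation (3) gives $1/m_i\le d_i\le d_{\max}$. Since $p_iq_i\le1/4$, it also gives
$$
d_i^2\le\frac{\pi/4}{m_i}+\frac{1-\pi/4}{m_i^2}\le\frac1{m_i}\Big(\frac\pi4+\Big(1-\frac\pi4\Big)d_{\max}\Big).
$$
Now sum over $i$ and use $\sum_i1/m_i\le2$. For the pair (7) we have $d_1=d_2=M=2pq$. ∎

When $d_{\max}^2/\sum_id_i^2\to0$, inequality (8) gives $M^2\ge(2/\pi-o(1))\sum_id_i^2$. This is also tight, by the central limit theorem for $X_i=d_i\varepsilon_i$.

The lower bound in (6) and the inequality $\sum_id_i^2\le2M^2$ remain valid for random vectors, with Euclidean norms in place of absolute values. To see this, apply them to a Gaussian projection, average over the projection, and use Minkowski's inequality.

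For a fixed number of summands, we can also determine exactly how much the triangle inequality can lose.

**Theorem 3.** *Let $n\ge2$, $h=\lfloor n/2\rfloor$ and*
$$
c_n=\binom nh\Big(\frac hn\Big)^h\Big(1-\frac hn\Big)^{n-h}.
$$
*For independent, centered, integrable $X_1,\dots,X_n$,*
$$
\mathbb E|S|\ge c_n\sum_id_i .
$$
*Equality holds when the $X_i$ are independent copies of $dZ_{h/n}$.*

*Proof.* By (2) and scaling, assume $X_i=d_iZ_{p_i}$ and $\sum_id_i=1$. Let $N$ count the positive summands, and let $N_i$ count the positive summands other than $X_i$. For $0\le k\le n-1$,
$$
\mathbb E|S|\ge2\,\mathbb E[S\,\mathbf 1\{N>k\}]=\sum_id_i\,\mathbb P(N_i=k)=:a_k. \tag{9}
$$
The $a_k$ are positive and sum to one. Their generating polynomial is
$$
\sum_ka_kz^k=\prod_j(q_j+p_jz)\sum_i\frac{d_i}{q_i+p_iz}.
$$
For nonreal $z$, the terms of the last sum have nonzero imaginary parts of the same sign. The polynomial therefore has only real roots. By Newton's inequalities, $\alpha_k=a_k/\binom{n-1}k$ is log-concave, so $r_k=\alpha_{k+1}/\alpha_k$ is nonincreasing. Put $r_{-1}=\infty$ and $r_{n-1}=0$.

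Let $j$ maximize $a_j$. Then $r_j\le(j+1)/(n-1-j)$ and $r_{j-1}\ge j/(n-j)$. Hence there is $r\in(0,\infty)$ with
$$
r\in[r_j,r_{j-1}]\cap\Big[\frac j{n-j},\frac{j+1}{n-1-j}\Big].
$$
Log-concavity gives $\alpha_k\le\alpha_jr^{k-j}$ for all $k$. Multiply by $\binom{n-1}k$ and sum over $k$. With $p=r/(1+r)\in[j/n,(j+1)/n]$, the result is
$$
a_j\ge\binom{n-1}jp^jq^{n-1-j}.
$$

What remains is the minimization solved by Mattner (2003), which we include for completeness. The right-hand side is log-concave in $p$, so its minimum over the interval occurs at an endpoint. The endpoint values are $\gamma_j$ and $\gamma_{j+1}$, where
$$
\gamma_k=\frac{n!}{n^n}\cdot\frac{k^k}{k!}\cdot\frac{(n-k)^{n-k}}{(n-k)!}.
$$
The sequence $\gamma_k$ is symmetric about $n/2$, and it is log-convex because $(1+1/k)^k$ increases. Its minimum is $\gamma_h=c_n$.

For independent copies of $dZ_{h/n}$, the sum is positive exactly when $N>h$. Then (9) is an equality for $k=h$, with $a_h=c_n$. ∎

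### 2.2 Comparison with other bounds

The standard way to handle skewed summands is to symmetrize them and apply Szarek's inequality. This loses a factor of two and gives the constant $1/(2\sqrt2)$. We know of no better dimension-free constants in the literature for general independent summands.

| Lower bound for $\mathbb E\lvert S\rvert$ as a multiple of | Earlier constant | Optimal constant |
|---|---|---|
| $\mathbb E(\sum_iX_i^2)^{1/2}$ | $1/(2\sqrt2)\approx0.354$ | $2-\sqrt2\approx0.586$ |
| $(\sum_id_i^2)^{1/2}$ | $1/(2\sqrt2)\approx0.354$ | $1/\sqrt2\approx0.707$ |
| $\sum_id_i$ | $c_n$, for i.i.d. summands | $c_n$, for all independent summands |

Theorem 3 is the better bound for a homogeneous portfolio. For $n=2,3,4,5$, the values of $c_n\sqrt n$ are approximately $0.707$, $0.770$, $0.750$ and $0.773$, and the limit is $\sqrt{2/\pi}\approx0.798$. Theorem 2 is preferable for very unequal MADs, since it does not deteriorate when negligible summands are added.

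### 2.3 Prior work on first absolute moments of sums

Marcinkiewicz and Zygmund (1938) showed that the two expectations in (6) are comparable. For symmetric summands, the best constants are those of Khintchine's inequality, found by Szarek (1976) and Haagerup (1981); see Ferger (2014). The Fourier representation and the arithmetic-geometric mean step in Lemma 1 are Haagerup's. We add the estimate (4), which keeps track of skewness, and its pairing with the additive majorant (5).

Bounds of the form in Theorem 3 begin with Hornich (1941). Tukey (1946) treated deviations from medians. Mattner (2003) found the optimal constant $c_n$ for centered i.i.d. summands. Mattner and Rösler (2008) formulate the problem of minimizing $\mathbb E|S|$ for given $d_1,\dots,d_n$ under several structural assumptions, including independence, and present the solutions for martingales and submartingales. Theorem 3 solves the independent case when the $d_i$ are equal. For general $d_i$, Theorem 5 below approximates the minimum by a low-dimensional problem.

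## 3 Bounds for convex functions of a sum

### 3.1 A common MAD

For identically distributed summands, (2) already gives a binomial lower bound. The next result shows that nothing is gained by letting the distributions differ.

**Theorem 4.** *Let $X_1,\dots,X_n$ be independent and centered, with common MAD $d>0$. There is $p\in[\min_i\beta_i,\max_i\beta_i]$ such that*
$$
d\,\frac{B_{n,p}-np}{2pq}\le_{cx}S, \tag{10}
$$
*where $B_{n,p}$ is binomial with parameters $n$ and $p$.*

*Consequently, let $0<d\le2\mu(b-\mu)/b$ and let $\varphi$ be convex. The minimum of $\mathbb E\varphi(Y_1+\dots+Y_n)$ over independent $Y_i$ with distributions in $\mathcal P_{(\mu,b,d)}$ equals*
$$
\min_{\frac d{2(b-\mu)}\le p\le1-\frac d{2\mu}}\ \sum_{k=0}^n\binom nkp^kq^{n-k}\,\varphi\Big(n\mu+d\,\frac{k-np}{2pq}\Big). \tag{11}
$$

*Proof.* We equalize two parameters at a time, in the spirit of Hoeffding (1956). Here the atoms move with the parameters, and the common value is in general not their average.

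We claim that for $p_1\ne p_2$ there is $p$ between $p_1$ and $p_2$ such that
$$
Z_p+Z_p'\le_{cx}Z_{p_1}+Z_{p_2}, \tag{12}
$$
and the two sides have different distributions. Here $Z_p'$ is an independent copy of $Z_p$.

For a centered variable $Y$, let $I_Y(u)$ be the integral of its quantile function over $[1-u,1]$. This function is concave, vanishes at $0$ and $1$, and satisfies $I_Y(\mathbb P(A))\ge\mathbb E[Y\mathbf 1_A]$ for every event $A$. Convex order is equivalent to the pointwise order of these functions (Shaked and Shanthikumar, 2007, Section 3.A).

For the left side of (12), the graph of this function is the polygon with interior vertices $(p^2,p)$ and $(1-q^2,q)$. It suffices to place both vertices on or below the graph of $I_Y$ for $Y=Z_{p_1}+Z_{p_2}$.

Let $\bar p=(p_1+p_2)/2$ and $\bar q=1-\bar p$. After changing all signs if necessary, assume $\bar p\le1/2$. Consider the event that both summands of $Y$ are positive, and the event that at least one is positive. They show that
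$$
I_Y(u_1)\ge\bar p,\qquad I_Y(u_2)\ge\bar q,\qquad\text{where }u_1=p_1p_2,\quad u_2=1-q_1q_2 .
$$
Let $\ell$ be the affine function through $(u_1,\bar p)$ and $(u_2,\bar q)$. It is nondecreasing, and $I_Y\ge\ell$ on $[u_1,u_2]$. Since $(u_1+u_2)/2=\bar p$, we have $\ell(\bar p)=1/2$.

The function $p\mapsto\ell(1-q^2)-q$ is nonpositive at $p=\bar p$, because $1-\bar q^2\le u_2$. At $p^*=1-\sqrt{q_1q_2}$ it equals $\bar q-\sqrt{q_1q_2}>0$. Choose a zero $p\in[\bar p,p^*]$. The midpoint of $p^2$ and $1-q^2$ is $p$, so
$$
\ell(1-q^2)=q,\qquad\ell(p^2)=2\ell(p)-q\ge1-q=p .
$$
Moreover $u_1<p^2\le1-q^2\le u_2$. This proves (12). The two distributions differ, because their largest atoms have probabilities $p^2$ and $p_1p_2$.

Now consider all vectors $(p_1,\dots,p_n)\in[\min_i\beta_i,\max_i\beta_i]^n$ for which $d\sum_iZ_{p_i}\le_{cx}S$. This set is compact, and it is nonempty by (2). Choose a vector in it that minimizes the variance of $\sum_iZ_{p_i}$.

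Suppose two of its coordinates differ, and replace them according to (12). The new vector is still in the set, since convex order is preserved under independent addition. Its variance is strictly smaller, since distinct distributions that are comparable in convex order have distinct variances. This is a contradiction. All coordinates are therefore equal, which gives (10).

Finally, if $Y_i$ has a distribution in $\mathcal P_{(\mu,b,d)}$ and $\beta_i=\mathbb P(Y_i\ge\mu)$, then $d/2\le\beta_i(b-\mu)$ and $d/2\le(1-\beta_i)\mu$. Hence $p$ lies in the interval in (11). Conversely, for every $p$ in that interval, the distribution of $\mu+dZ_p$ belongs to $\mathcal P_{(\mu,b,d)}$. ∎

The maximum of the same expectation is attained by the three-point distribution of Ben-Tal and Hochman (1972) on $\{0,\mu,b\}$. Together with (11), this determines the exact range of every convex expectation of an independent sum under common mean-MAD-range information.

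### 3.2 Unequal MADs

For unequal MADs, the small summands can be replaced by one normal variable whose variance is the sum of their squared MADs. No second moments are required.

**Theorem 5.** *Let $d_1\ge\dots\ge d_n>0$, and let $\varphi$ be convex and $1$-Lipschitz. Let $V$ be the infimum of $\mathbb E\varphi(S)$ over independent centered $X_i$ with $\mathbb E|X_i|=d_i$. For $0\le k<n$, put $\sigma_k^2=\sum_{i>k}d_i^2$ and*
$$
V_k=\inf_{p_1,\dots,p_k\in(0,1)}\mathbb E\,\varphi\Big(\sum_{i\le k}d_iZ_{p_i}+\sigma_kG\Big),
$$
*where $G$ is standard normal and independent of the other variables. Then*
$$
|V-V_k|\le2d_{k+1}\le\frac{2\sigma_0}{\sqrt{k+1}}.
$$
*In particular, $|V-\mathbb E\varphi(\sigma_0G)|\le2d_{\max}$.*

*Proof.* By (2), it suffices to consider $X_i=d_iZ_{p_i}$. We first take $k=0$ and rescale so that $\sigma_0=1$. The function
$$
g(x)=\int_0^1\mathbb E\,\varphi'\big(sx+\sqrt{1-s^2}\,G\big)\,ds
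$$
is the bounded solution of Stein's equation $xg(x)-g'(x)=\varphi(x)-\mathbb E\varphi(G)$. Its derivative is $2$-Lipschitz (Chen et al., 2011, Lemma 2.4). Convexity of $\varphi$ gives $g'\ge0$.

Let $-a_i$ and $b_i$ be the two values of $X_i$, and let $S_i=S-X_i$. Then
$$
\mathbb E[X_ig(S)]=\frac{d_i}2\int_{-a_i}^{b_i}\mathbb E\,g'(S_i+x)\,dx .
$$
The interval has length $d_i/(2p_iq_i)\ge2d_i$. Keep only a piece of length $2d_iq_i$ at its left end and a piece of length $2d_ip_i$ at its right end. Since $g'\ge0$, this gives a lower bound. Comparing $g'$ on each piece with its value at the adjacent endpoint yields
$$
\mathbb E[X_ig(S)]\ge d_i^2\,\mathbb Eg'(S)-2d_i^3(p_i^2+q_i^2).
$$
Summing over $i$ gives
$$
\mathbb E\varphi(S)\ge\mathbb E\varphi(G)-2\sum_id_i^3\ge\mathbb E\varphi(G)-2d_1 .
$$
If every $p_i=1/2$, the two pieces fill the interval. The same computation then also gives $\mathbb E\varphi(S)\le\mathbb E\varphi(G)+2d_1$.

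For general $k$, condition on $X_1,\dots,X_k$ and apply both estimates to the remaining summands. The last inequality in the theorem follows from $(k+1)d_{k+1}^2\le\sigma_0^2$. ∎

The proof follows the Stein approach to the mean central limit theorem; see Goldstein (2010). That theorem has an error in terms of third absolute moments, which convexity allows us to replace by cubes of first absolute moments. The normal law also arises from first absolute moments in the martingale problem of Mertens and Zamir (1977).

## 4 Distribution-free analysis of pooled risks

### 4.1 Newsvendor problem with pooled demand

A central warehouse serves $n$ locations with independent demands, whose MADs are $d_1,\dots,d_n$. Let $T$ be the total demand, and let $c_o$ and $c_u$ be the unit overage and underage costs. The optimal expected cost is
$$
C=\min_y\ \mathbb E\big[c_o(y-T)^++c_u(T-y)^+\big].
$$
For normal demands with total standard deviation $\sigma$, it equals $(c_o+c_u)\,\phi(z)\,\sigma$ (Eppen, 1979). Here $\phi$ is the standard normal density and $z$ is the standard normal quantile at level $c_u/(c_o+c_u)$.

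The cost function is $\frac12(c_o+c_u)|T-y|$ plus an affine function of $T$. Applying Theorem 5 with $k=0$ for each $y$ shows that all independent integrable demands satisfy
$$
C\ \ge\ (c_o+c_u)\Big[\phi(z)\Big(\sum_id_i^2\Big)^{1/2}-d_{\max}\Big].
$$
Symmetric two-point demands satisfy the reverse inequality with $+d_{\max}$ in place of $-d_{\max}$. Thus the normal formula, with MADs substituted for standard deviations, gives the lowest cost that pooling can achieve, up to an error of $(c_o+c_u)d_{\max}$.

### 4.2 Stop-loss reinsurance

An insurer holds $n$ independent claims $Y_i$, each with a distribution in $\mathcal P_{(\mu,b,d)}$. The distributions may differ. With retention limit $z$, the insurer pays $\min\{\sum_iY_i,z\}$. Roos et al. (2020) compute the worst-case expected payment for a single claim variable. The payment is concave in the total claim, so Theorem 4 gives the tight bound for every $n$:
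$$
\max\ \mathbb E\min\Big\{\sum_iY_i,z\Big\}
=\max_{\frac d{2(b-\mu)}\le p\le1-\frac d{2\mu}}\ \sum_{k=0}^n\binom nkp^kq^{n-k}\min\Big\{n\mu+d\,\frac{k-np}{2pq},\,z\Big\}.
$$
For $n\ge2$ and $z=n\mu$, Theorem 3 shows that this value is at most $n\mu-nc_nd/2$. Equality holds whenever $\lfloor n/2\rfloor/n$ lies in the permitted interval for $p$.

## 5 Conclusion and outlook

Although the MAD has no addition rule, it obeys tight square-root laws under independence and integrability alone. Skewness leaves the best constant unchanged when dispersion is measured through the individual MADs. It lowers the best constant in the $L^1$ Marcinkiewicz–Zygmund inequality to $2-\sqrt2$. For a common MAD, rescaled binomial distributions supply all tight lower bounds for convex expectations.

We leave two questions open. The first is the best lower Marcinkiewicz–Zygmund constant for exponents strictly between one and two, where the pairs (7) are natural candidates near exponent one. The second is the exact minimum of $\mathbb E|S|$ for a general vector of unequal MADs, which Theorem 5 approximates but does not give in closed form.

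## Appendix A Proof of the Fourier estimate (4)

We drop the index $i$ and put $\theta=4pq\in(0,1]$. The two values of $dZ_p$ are $2d/\theta$ apart, so $|\chi(t)|^2=1-\theta\sin^2(td/\theta)$. Substitute $u=td/\theta$ and use $\sum_{j\in\mathbb Z}(u+j\pi)^{-2}=\sin^{-2}u$. This gives
$$
F(m)=\frac{2d}{\pi\theta}\int_0^{\pi/2}\frac{1-(1-\theta\sin^2u)^m}{\sin^2u}\,du .
$$

Let $x=1+\theta(m-1)\ge1$. Bernoulli's inequality gives $1-\theta w\ge(1-w)^\theta$ for $0\le w\le1$. Hence, for $0\le y\le1$,
$$
1-(1-\theta y)^m=m\theta\int_0^y(1-\theta w)^{m-1}\,dw\ \ge\ \frac{m\theta}x\big(1-(1-y)^x\big).
$$
Integration by parts shows that
$$
\int_0^{\pi/2}\frac{1-\cos^{2x}u}{\sin^2u}\,du=2x\int_0^{\pi/2}\cos^{2x}u\,du=x\sqrt\pi\,\frac{\Gamma(x+\frac12)}{\Gamma(x+1)} .
$$
Therefore
$$
F(m)\ge\frac{2md}{\sqrt\pi}\,\frac{\Gamma(x+\frac12)}{\Gamma(x+1)}. \tag{13}
$$

We finish with an observation of Watson (1959). Gauss's summation formula for ${}_2F_1(-\frac12,-\frac12;x;1)$ gives
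$$
\frac{\Gamma(x+1)^2}{\Gamma(x+\frac12)^2}-x=\frac14+\sum_{j\ge2}\frac{\big((-\frac12)_j\big)^2}{j!\,(x+1)\cdots(x+j-1)},
$$
where $(a)_j$ is the rising factorial. The right-hand side decreases in $x$, and at $x=1$ it equals $4/\pi-1$. Thus
$$
\frac{\Gamma(x+1)^2}{\Gamma(x+\frac12)^2}\le\frac4\pi+\theta(m-1)=\frac4\pi\big(1+\pi pq(m-1)\big).
$$
Substituting this in (13) proves (4). ∎

## Appendix B Proof of Lemma 2

Since $H$ is even, we may assume $p\le1/2$. The variable $dZ_p$ takes the values $b=d/(2p)$ and $-a=-d/(2q)$, with $a\le b$. Put
$$
D=md\ge1,\qquad Q=2m\,\mathbb EH(dZ_p).
$$
We must show that $Q\le1+\tau/2$. Note that $\tau/2>0.353$.

*Case 1: $b\le\tau$.* Put $\nu=mp$, so that $D^2=1-\pi pq+\pi q\nu$. Since $p\le q$,
$$
0<1-\pi pq=q^2+p\big(p-(\pi-2)q\big)\le q^2 .
$$
The condition $b=D/(2\nu)\le\tau$ gives $2\nu^2\ge D^2\ge\pi q\nu$, and hence $\nu\ge\pi q/2$. Both values lie in the quadratic part of $H$, so
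$$
Q=\frac{D^2}{4\tau q\nu}\le\frac1\tau\Big(\frac\pi4+\frac q{4\nu}\Big)\le\sqrt2\,\Big(\frac\pi4+\frac1{2\pi}\Big)<1.34 .
$$

*Case 2: $b>\tau$.* We use $H(b)=b-\tau/2$, $H(a)\le a^2/(2\tau)$ and $1/(4\tau)=\tau/2$. These give
$$
Q\le D-\tau mp+\frac\tau2\cdot\frac{D^2}{mq}.
$$
Put $x=p(m-1)$ and $\omega=1-1/m=x/(x+p)$. Then
$$
D^2=1+\pi qx,\qquad mp=x+p,\qquad\frac{D^2}{mq}=\frac{1-\omega}q+\pi p\omega .
$$
Using $1/q\le1+2p$, we obtain
$$
Q-1-\frac\tau2\ \le\ D-1-\tau x-\frac\tau2\,\omega\big(1-(\pi-2)p\big). \tag{14}
$$
For $m=1$ the right-hand side is zero. For $m>1$, we have $1/\omega=1+p/x$ and $(D-1)/x=\pi q/(D+1)$. The right-hand side of (14) then equals $\omega(R-\tau/2)$, where
$$
R=D-1-\tau x+p\Big(\frac{\pi q}{D+1}-\frac{(4-\pi)\tau}2\Big).
$$
It remains to show that $R\le\tau/2$.

Let $y=D-1\ge0$. We have $(4-\pi)\tau/2>0.3$, and
$$
\tau x=\frac\tau\pi\cdot\frac{2y+y^2}q\ge0.225\,(1+p)(2y+y^2).
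$$
Consequently,
$$
R\le0.55y-0.225y^2+p(Aq-B),\qquad A=\frac\pi{2+y},\quad B=0.3+0.45y+0.225y^2 .
$$
Since $y^2\ge y-\frac14$,
$$
\frac BA\ge\frac{0.6+1.2y+0.9y^2}\pi\ge\frac{0.375+2.1y}\pi\ge\frac19+\frac{2y}3 .
$$
Maximizing over $p\ge0$ and using $A\le\pi/2$ gives
$$
p(Aq-B)=Ap\Big(1-\frac BA-p\Big)\le\frac A4\Big[\Big(1-\frac BA\Big)^+\Big]^2\le\frac\pi8\cdot\frac4{81}(4-3y)^2\le0.02\,(4-3y)^2 .
$$
Therefore
$$
R\le0.32+0.07y-0.045y^2\le0.32+\frac{0.07^2}{0.18}<0.348<\frac\tau2 .
$$
∎
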